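# The Typical Size of the Parameter in Schnabel's Feasibility Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel's algorithm looks for a point satisfying $m$ inequalities by minimizing a smooth function for increasing values of a parameter $p$. If all the constraints can be satisfied with slack $\varepsilon$, the exponential weighting function succeeds once $p\varepsilon\ge\ln m$, and this order is necessary in the worst case. We determine what is needed for linear inequalities in $n$ unknowns with independent Gaussian normals and fixed right-hand sides. The following statements hold with probability tending to one.

Suppose $m/n$ stays in a compact subset of $(2,\infty)$, the right-hand sides are bounded, and the greatest common slack $\varepsilon$ is positive and bounded away from zero. Then the minimizer becomes feasible at $p\varepsilon=\frac12\ln\ln m+O(1)$. For any $n\ge(\ln m)^6$ and any right-hand sides that are at least $\varepsilon$, it suffices that $p\varepsilon\ge W(\frac12\ln m)+o(1)$, where $W$ is Lambert's function. This bound is attained, up to the $o(1)$, at an explicit ratio $m/n$. For such right-hand sides and $m=O(n)$, every weighting function succeeds with $p\varepsilon=O(\sqrt{\ln m})$.

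## 1. Introduction

We study the algorithm of Schnabel [9] on the inequalities

$$c_i(x)=a_i\cdot x-b_i\le0,\qquad i=1,\dots,m,\quad x\in R^n.$$

Given a weighting function $w$, the algorithm computes the minimizer $x_*(p)$ of

$$\phi(x,p)=\frac1p\sum_{i=1}^m w(p\,c_i(x))$$

for increasing $p$. It stops when $x_*(p)$ is feasible, or when the minimum value $\phi_*(p)$ is positive, which proves infeasibility. Our problem is:

$$\begin{aligned}&\text{Given } b\in R^m\text{ and independent Gaussian }a_1,\dots,a_m,\\&\text{for which }p\text{ does }x_*(p)\text{ satisfy every constraint?}\end{aligned}\tag{1.1}$$

Schnabel compares weighting functions by the value of $p$ that guarantees termination. For a system with common slack $\varepsilon$ he obtains $p\varepsilon=\ln m$ for $w(y)=e^y-1$, and $p\varepsilon=m-1$ for a function equal to $y/(1-y)$ on the negative axis. He also reports that his tests needed remarkably few values of $p$. Problem (1.1) asks how far such guarantees are from typical behavior.

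For the exponential weight, a random system of $m$ constraints turns out to be no harder than the worst system of about $\ln m$ constraints. Define $W$ by $W(s)e^{W(s)}=s$. The required value of $p\varepsilon$ is as follows.

| Systems | Required $p\varepsilon$ | Source |
|---|---|---|
| Worst linear system | $W((m-1)/e)\sim\ln m$ | Lemma 2.1 |
| Gaussian; worst $n\ge(\ln m)^6$ and worst $b_i\ge\varepsilon$ | $W(\frac12\ln m)+o(1)\sim\ln\ln m$ | Theorems 4.3, 4.4 |
| Gaussian; $m/n\to\alpha\in(2,\infty)$, bounded $b_i$, greatest common slack $\varepsilon$ above a positive constant | $\frac12\ln\ln m+O(1)$ | Theorem 3.4 |

We know of no earlier treatment of (1.1). Cominetti and San Martín [3] and Weed [12] analyze the exponential penalty and its entropic dual for fixed linear programs. Friedlander, Kubal, Plan and Scott [5] give average-case thresholds for the different problem of exact regularization. Abdalla, Vershynin and Zou [1] obtain feasible points of random systems by correcting nearly feasible ones.

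The closest work in method is the leave-one-out analysis of high-dimensional regression by El Karoui et al. [4] and by Sur, Chen and Candès [10]. From it we take the idea of deleting a row or a variable to gain independence. Those analyses fix the loss function and the ratio $m/n$, and their uniform estimates lose powers of $\ln m$. Here such a loss would be as large as the worst-case bound itself. We also need estimates valid for a whole range of $p$, and in Sections 4 and 5 for systems whose minimizers may be arbitrarily large.

Section 2 reduces the violation of one constraint to a question about one Gaussian variable. Section 3 treats $m$ proportional to $n$, and Section 4 finds the worst ratio $m/n$. Section 5 considers other weighting functions, and Section 6 lists what remains open. We close the introduction with our terminology.

**Definition 1.1.** A *weighting function* is a $C^2$ function $w:R\to R$ that is bounded below and has $w(0)=0$, $w'>0$ and $w''>0$. We put $\hat w=w-\inf w$. The *exponential weight* is $w(y)=e^y-1$.

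The *depth* of a system is $\sup_x\min_i(b_i-a_i\cdot x)$. A system is *Gaussian* if $b$ is fixed and the matrix $A$ with rows $a_i$ has independent standard normal entries.

A value $p>0$ *fails* if $x_*(p)$ exists and is infeasible. Otherwise it *succeeds*.

The last convention is harmless. By Gordan's theorem and general position, a Gaussian system almost surely falls into one of two cases. In the first, $Az\le0$ forces $z=0$, so $x_*(p)$ exists and is unique. In the second, $Az<0$ for some $z$, and every point at which $\phi$ is close enough to its infimum is feasible. The second case always occurs when $m\le n$, so we assume $m>n$.

By an affine change of variables, our results also cover rows with any common nonsingular covariance, and slacks $b_i$ measured at any fixed point.

## 2. The method: removing a constraint together with its direction

With $z=px$, minimizing $\phi$ amounts to minimizing

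$$F(z)=\sum_j\hat w(a_j\cdot z-pb_j).$$

Let $z_*$ be the minimizer and $F_*$ the minimum. The *multipliers* $\lambda_j=w'(a_j\cdot z_*-pb_j)$ satisfy $A^T\lambda=0$, and $p$ fails exactly when $|\lambda|_\infty>w'(0)$. For the exponential weight, $|\lambda|_1=F_*$, and $\phi_*(p)>0$ exactly when $F_*>m$. Norms without a subscript are Euclidean.

For comparison we first record the exact worst case, which is elementary.

**Lemma 2.1.** For the exponential weight and any linear system of depth at least $\varepsilon>0$, every $p\ge W((m-1)/e)/\varepsilon$ succeeds. No smaller bound holds for all such systems.

**Proof:** Put $t=p\varepsilon$ and $s_j=pc_j(x_*(p))$. Since $A^T\lambda=0$, the sum $\sum_j\lambda_jc_j(x)$ does not depend on $x$. Hence $\sum_je^{s_j}(s_j+t)\le0$. A violated constraint contributes more than $t$ to this sum, and every other constraint contributes at least $-e^{-t-1}$. So failure implies $te^t<(m-1)/e$.

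For sharpness take $n=1$, all $b_j=\varepsilon$, $a_1=W((m-1)/e)$ and $a_2=\dots=a_m=-1$. Then $z_*=1$, and $p$ fails whenever $t<a_1$. ∎

Schnabel shows that his infeasibility test, once passed, is passed for all larger $p$. This is not true of feasibility, so we shall have to control all values of $p$ at once.

**Example 2.2.** The constraints $x\le0$, $-7x-1\le0$ and $10x-2\le0$ define the interval $[-1/7,0]$. For the exponential weight and $p\ge1/5$, the derivative of $\phi$ at $-1/7$ is negative. At $0$ it equals $(1-2e^{-p})(1-5e^{-p})$. Thus $p$ succeeds on $[1/5,\ln2]$, fails on $(\ln2,\ln5)$, and succeeds afterwards.

The next lemma says that a point whose value is nearly minimal gives nearly the right multipliers.

**Lemma 2.3.** Take the exponential weight, and suppose $z_*$ exists. If $\lambda'_j\ge e^{a_j\cdot z-pb_j}$ for some $z$ and all $j$, then

$$\sum_j\Big(\sqrt{\lambda_j}-\sqrt{\lambda_j'}\Big)^2\le|\lambda'|_1-F_*,\qquad |\lambda-\lambda'|_1^2\le4|\lambda'|_1\,(|\lambda'|_1-F_*).$$

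**Proof:** From $\ln s\ge2(1-s^{-1/2})$ we get

$$2\sum_j\Big(\lambda_j-\sqrt{\lambda_j\lambda_j'}\Big)\le\sum_j\lambda_j\ln(\lambda_j/\lambda'_j)\le\lambda\cdot A(z_*-z)=0.$$

This is the first inequality. The second follows by Cauchy–Schwarz. ∎

From now on systems are Gaussian, $m\to\infty$, and $n\ge(\ln m)^6$. An event holds *overwhelmingly* if it fails with probability $O(m^{-D})$ for every $D$. Polynomially many such events may be assumed to hold together. The notation $\tilde O$ hides powers of $\ln m$, and $\asymp$ means equality up to constant factors. Positive constants $c,C$ and all rates of convergence may depend on the fixed quantities $K,\gamma,w$ below, but not on $n$ or $b$.

We use three known facts. Each holds with probability at least $1-Ce^{-cn}$.

* **(F1)** (Kashin; Garnaev and Gluskin [6].) Every $v$ with $A^Tv=0$ satisfies $|v|\le C\sqrt{\ln(em/n)/n}\;|v|_1$.
* **(F2)** (Gordon [7].) Let $\mathcal T\subset R^m$ be a fixed compact convex set containing $0$. Every $v\in\mathcal T$ with $A^Tv=0$ satisfies $|v|\le Cn^{-1/2}E\max_{u\in\mathcal T}h\cdot u$, where $h$ is standard normal.
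* **(F3)** If $m\ge(2+1/K)n$, then $|(Az)_+|\ge c\sqrt m\,|z|$ for all $z$.

Fact (F3) holds because the minimum of $|(Az)_+|$ over unit $z$ is 1-Lipschitz in $A$, and has mean at least $(1-o(1))\sqrt{m/2}-\sqrt n$ by Gordon's min-max inequality [7]. We also use standard concentration estimates from [2, 11]. In particular, $|a_i|=(1+o(1))\sqrt n$ overwhelmingly.

Our main device is to remove constraints and also forbid motion along their normals.

**Definition 2.4.** For a set $S$ of fewer than $n$ indices, let $E_S$ be the span of the $a_i$, $i\in S$. The *reduced system* is obtained by deleting these constraints and restricting $z$ to $E_S^\perp$. Its multiplier vector, extended by zeros, is $\lambda^S$. We put $\lambda^S=0$ if it has no minimizer, and write $\lambda^i$ for $\lambda^{\{i\}}$. With $e_i=a_i/|a_i|$, define

$$H_i(y)=\inf_{e_i\cdot z=y}\ \sum_{j\ne i}\hat w(a_j\cdot z-pb_j),\qquad X_i=-\sum_{j\ne i}\lambda^i_j\,a_j\cdot e_i .$$

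Given the rows in $S$, the reduced system is Gaussian with $m-|S|$ constraints and $n-|S|$ unknowns. It is independent of the projections of the other rows onto $E_S$.

**Lemma 2.5.**

(a) Given $a_i$ and the projections of the other rows onto $a_i^\perp$, the variable $X_i$ is normal with mean $0$ and variance $|\lambda^i|^2$.

(b) If $z_*$ exists, then $H_i$ is convex and differentiable, and $H_i'(0)=-X_i$. For every $s$,

$$\lambda_i>w'(s)\quad\Longleftrightarrow\quad-H_i'\Big(\frac{s+pb_i}{|a_i|}\Big)>w'(s)\,|a_i|.\tag{2.1}$$

(c) For the exponential weight, overwhelmingly either $z_*$ does not exist or

$$0\le H_i''(y)\le(1+o(1))H_i(0)\qquad\text{for all }|y|\le n^{-1/4}.$$

**Proof:** The numbers $g_j=a_j\cdot e_i$, $j\neq i$, are independent standard normal variables, independent of the data in (a). Those data determine $\lambda^i$, which proves (a).

If $z_*$ exists, no nonzero $z$ has $Az\le0$. The infimum defining $H_i(y)$ is therefore attained at a unique point, which is $C^1$ in $y$ by the implicit function theorem. Let $\mu(y)$ be the multipliers at that point. Then $H_i$ is convex, $H_i'(y)=\mu(y)\cdot g$, and $\mu(0)=\lambda^i$. The number $e_i\cdot z_*$ minimizes the strictly convex function $H_i(y)+\hat w(|a_i|y-pb_i)$. It exceeds a given $y$ exactly when the derivative of this function at $y$ is negative. This gives (2.1).

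For (c), put $r_j=\mu_j'/\mu_j$ and $V(y)=\sum\mu_jg_j^2$. The vector $r-g$ lies in the column space of the reduced matrix. The vector $\mu(y)$ is orthogonal to that space for all $y$, and hence so is $\mu'$. Therefore

$$H_i''=\sum\mu_jr_jg_j=\sum\mu_jr_j^2\le V,$$

where the last step is Cauchy–Schwarz. Cauchy–Schwarz also gives $|V'|=|\sum\mu_jr_jg_j^2|\le|g|_\infty V$. Thus

$$H_i''(y)\le V(0)\,e^{|g|_\infty|y|}.$$

Overwhelmingly $|g|_\infty\le\ln m=o(n^{1/4})$. The weighted chi-square tail bound [8] gives $V(0)\le|\lambda^i|_1+4|\lambda^i|\ln^2m$ overwhelmingly. By (F1) this is $(1+o(1))|\lambda^i|_1$, and $|\lambda^i|_1=H_i(0)$. ∎

## 3. Termination when $m$ is proportional to $n$

By Lemma 2.5, constraint $i$ is violated roughly when the Gaussian variable $X_i$ exceeds $\sqrt n$. We now show that the largest $X_i$ is as large as it would be if these variables were independent.

The three lemmas of this section assume the exponential weight, a nonrandom $p$, and

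$$(2+1/K)\,n\le m\le Kn\ln^2n,\qquad|b|_\infty\le K,\qquad0\le p\le K\ln m.\tag{3.1}$$

The extra range in $m$ will be used in Section 4. Under (3.1), overwhelmingly $z_*$ exists and

$$m^{-C}\le F_*\le F(0)\le m^C,\qquad|z_*|\le C\ln m.\tag{3.2}$$

Indeed, by (F3) some $a_j\cdot z_*$ is nonnegative, so $F_*\ge e^{-Kp}$. Also every $a_j\cdot z_*$ is at most $\ln F(0)+Kp$, and then (F3) bounds $|z_*|$. If $o(n)$ constraints are deleted, with or without restricting $z$, the resulting system satisfies (3.1) with $2K$ in place of $K$.

We first show that many constraints and directions can be removed with little effect. The proof moves a minimizer from each problem to the other.

**Lemma 3.1.** Fix $0<\gamma<1/2$, and let $S$ be a fixed set of $k\le n^{1-\gamma}$ indices. Overwhelmingly $|\lambda^S-\lambda|_1=\tilde O(n^{-\gamma/4})F_*$.

**Proof:** Put $\delta=n^{-\gamma/2}$. Let $F^\circ$ be $F$ without the terms in $S$, and let $z^\circ$ be its minimizer over $R^n$. The projection $P$ onto $E_S$ is uniformly distributed and independent of $F^\circ$. For a fixed unit vector $v$ we have $|Pv|^2=k/n+\tilde O(\sqrt k/n)$ overwhelmingly. By polarization and (3.2),

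$$a_j\cdot(I-P)z^\circ=(1-k/n)\,a_j\cdot z^\circ+\tilde O(\delta),\qquad j\notin S.$$

Use $(I-P)z^\circ$ as a trial point in the reduced system. Hölder's inequality, $F^\circ(z^\circ)\le F_*$ and (3.2) give

$$|\lambda^S|_1\le e^{\tilde O(\delta)}F^\circ(z^\circ)^{1-k/n}F^\circ(0)^{k/n}\le(1+\tilde O(\delta))F_*.\tag{3.3}$$

Conversely, let $z^S$ be the minimizer of the reduced system. Choose $v\in E_S$ with $a_i\cdot v=-\ln^2m$ for all $i\in S$. The rows in $S$ overwhelmingly have least singular value at least $\sqrt n/2$, so $|v|=\tilde O(\delta)$. Since $v$ is independent of the other rows, $a_j\cdot v=\tilde O(\delta)$ for all $j\notin S$.

Let $\lambda'$ be the vector of terms of $F(z^S+v)$. Its entries in $S$ are at most $m^Ce^{-\ln^2m}$. Hence $|\lambda'-\lambda^S|_1=\tilde O(\delta)F_*$, and (3.3) gives $|\lambda'|_1-F_*=\tilde O(\delta)F_*$. Lemma 2.3 finishes the proof. ∎

This turns (2.1) into an explicit test.

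**Lemma 3.2.** Overwhelmingly, for every $i$ and every $T$ with $|\ln T|\le\ln^2m$, there is $\theta\in[0,1+o(1)]$ such that

$$\lambda_i>T\quad\Longleftrightarrow\quad X_i>T|a_i|+\theta F_*\,\frac{\ln T+pb_i}{|a_i|}.\tag{3.4}$$

Moreover, for $S$ as in Lemma 3.1, overwhelmingly

$$|\lambda^S-\lambda|=\tilde O(n^{-\gamma/8})\,|\lambda|.\tag{3.5}$$

**Proof:** Lemma 3.1 gives $H_i(0)=(1+o(1))F_*$. The point $(\ln T+pb_i)/|a_i|$ is $\tilde O(n^{-1/2})$. So (3.4) follows from Lemma 2.5(b),(c) and the mean value theorem.

By Lemma 2.5(a) and (F1), overwhelmingly $X_i\le CF_*(\ln m)^2/\sqrt n$ for all $i$. Then (3.4) shows that $|\lambda|_\infty\le F_*(\ln m)^3/n$. The same argument, applied to the reduced system, gives $|\lambda^S|_\infty=\tilde O(F_*/n)$. Consequently

$$|\lambda^S-\lambda|^2\le|\lambda^S-\lambda|_1\,|\lambda^S-\lambda|_\infty=\tilde O(n^{-\gamma/4})F_*^2/n.$$

Since $|\lambda|^2\ge F_*^2/m$ and $m/n=\tilde O(1)$, this proves (3.5). ∎

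We can now replace the vectors $\lambda^i$, $i\in S$, by the single vector $\lambda^S$. This makes the corresponding $X_i$ nearly independent.

**Lemma 3.3.** For each fixed $0<\gamma<1/2$, overwhelmingly $\max_iX_i\ge(1-\gamma)|\lambda|\sqrt{2\ln m}$.

**Proof:** Fix $S$ of size $\lfloor n^{1-\gamma}\rfloor$, and for $i\in S$ put

$$Y_i=-\sum_{j\notin S}\lambda_j^S\,a_j\cdot e_i .$$

Condition on the rows in $S$ and on the reduced system. Then $Y/|\lambda^S|$ is a centered Gaussian vector whose covariance is the Gram matrix of the $e_i$. This matrix has unit diagonal, and overwhelmingly its least eigenvalue is at least $1-\kappa$, with $\kappa=\tilde O(n^{-\gamma/2})$.

Thus $Y/|\lambda^S|$ has the law of $\sqrt{1-\kappa}\,N+N'$, where $N$ is standard normal and the entries of $N'$ are centered normal with variance $\kappa$. Overwhelmingly $|N'|_\infty=o(1)$. The entries of $N$ are independent, and the expected number exceeding $\sqrt{(2-3\gamma)\ln n}$ is $n^{\gamma/2-o(1)}$. So overwhelmingly one of them exceeds it.

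For $i\in S$, both $\lambda^i$ and $\lambda^S$ are determined by $a_i$ and the projections of the other rows onto $a_i^\perp$. Given these data, $X_i-Y_i$ is centered normal with variance $|\lambda^i-\lambda^S|^2$. By (3.5), overwhelmingly $X_i-Y_i=o(|\lambda|)$ for all $i\in S$.

The result follows because $|\lambda^S|\sim|\lambda|$, $\ln n\sim\ln m$ and $2-3\gamma>2(1-\gamma)^2$. ∎

It remains to express $|\lambda|$ in terms of the depth, which we do by linear programming duality.

**Theorem 3.4.** Fix $K$. Take the exponential weight and a Gaussian system with $(2+1/K)n\le m\le Kn$ and $|b|_\infty\le K$. Let $\varepsilon$ be its depth. There is $C=C(K)$ such that, with probability tending to one, both of the following hold.

(a) If $\varepsilon\ge1/K$, then every $p$ with $0<p\varepsilon\le\frac12\ln\ln m-C$ fails, and every $p$ with $p\varepsilon\ge\frac12\ln\ln m+C$ succeeds.

(b) If $\varepsilon<0$, then $\phi_*(p)>0$ for every $p\ge C/|\varepsilon|$.

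**Proof:** By (F3) the depth is finite. Duality gives a probability vector $\nu$ with $A^T\nu=0$ and $b\cdot\nu=\varepsilon$. In particular $|\varepsilon|\le K$. Two applications of Jensen's inequality, followed by (F1), give

$$\ln F_*\ge-p\varepsilon-\sum\nu_j\ln\nu_j\ge-p\varepsilon-\ln|\nu|^2\ge-p\varepsilon+\ln m-C.$$

Evaluating $F$ at $p$ times a deepest point gives $F_*\le me^{-p\varepsilon}$. Using (F1) again, we have for all $p$ at once

$$F_*\asymp me^{-p\varepsilon},\qquad|\lambda|\asymp\sqrt m\,e^{-p\varepsilon}.\tag{3.6}$$

This proves (b).

For (a), take a grid of spacing $m^{-4}$ in $[0,K\ln m]$. By Lemma 2.5(a) and a union bound, with probability tending to one $X_i\le4|\lambda^i|\sqrt{\ln m}$ for all $i$ and all grid values. Together with (3.5), (3.6) and Lemma 3.3, this gives

$$\max_iX_i\asymp\sqrt{m\ln m}\;e^{-p\varepsilon}.$$

For $T=ve^{-p\varepsilon}$ with $1\le v\le\ln^2m$, the test (3.4) reads

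$$\lambda_i>T\quad\Longleftrightarrow\quad X_ie^{p\varepsilon}/\sqrt n>(1+o(1))\,v+O(p+\ln v).$$

Therefore, on the grid,

$$\begin{aligned}e^{p\varepsilon}|\lambda|_\infty&\le C(\sqrt{\ln m}+p),\\ e^{p\varepsilon}|\lambda|_\infty&\ge c\sqrt{\ln m}\qquad\text{if }p\le(\ln m)^{1/3}.\end{aligned}\tag{3.7}$$

Changing $p$ by at most $m^{-4}$ changes each term of $F$ by a factor $1+O(m^{-4})$. By Lemma 2.3 it changes $\lambda$ by $O(m^{-2}F_*)=O(e^{-p\varepsilon}/m)$ in the $\ell_1$ norm. So (3.7) holds on the whole interval, with adjusted constants.

Now $p$ fails exactly when $|\lambda|_\infty>1$. Since $p\le Kp\varepsilon$, the bounds (3.7) give (a) for $p\le K\ln m$. For larger $p$ we have $|\lambda|_\infty\le F_*\le me^{-p\varepsilon}\le1$. ∎

Schnabel's bounds for feasible and for infeasible systems both contain the factor $\ln m$. Theorem 3.4 separates the two cases. Detecting infeasibility needs no growing factor, while finding a feasible point needs the factor $\frac12\ln\ln m$. The theorem also confines the reversals of Example 2.2 to a window of bounded width.

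## 4. The worst ratio of constraints to unknowns

We now drop the restrictions on $m/n$ and the upper bound on $b$. We assume only that $n\ge(\ln m)^6$ and that $b_j\ge\varepsilon$ for a given $\varepsilon>0$. The weight is still exponential.

Subtracting $\varepsilon$ from every $b_j$ multiplies $F$ by $e^{p\varepsilon}$ and does not move its minimizer. Throughout this section, $F$, $\lambda$, $H_i$ and $X_i$ refer to the shifted system. Thus

$$F(z)=\sum_jq_je^{a_j\cdot z},\qquad q_j=e^{-p(b_j-\varepsilon)}\le1,$$

and $p$ succeeds for the original system exactly when $|\lambda|_\infty\le e^{p\varepsilon}$.

Put $Q=\sum q_j$ and $\rho=Q/n$. The number $\rho$ is the effective ratio of constraints to unknowns, and it is nonincreasing in $p$. When $\rho$ is large, the minimizer is close to the origin.

**Lemma 4.1.** Suppose $\rho\ge R$, where $R=R(m)\to\infty$. Overwhelmingly $|\nabla F(0)|\le(1+o(1))\sqrt{nQ}$, and $\nabla^2F\succeq(1-o(1))QI$ on the ball $|z|\le2\rho^{-1/2}$. Consequently $z_*$ exists and $|z_*|\le(1+o(1))\rho^{-1/2}$.

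**Proof:** The gradient $A^Tq$ is Gaussian with covariance $|q|^2I$, and $|q|^2\le Q$. This gives the first claim.

Let $\psi(s)=\min(s^2,\rho^{1/2})$, which is $2\rho^{1/4}$-Lipschitz. Consider

$$\sup_{|v|=1}\Big|\sum_jq_j\big(\psi(a_j\cdot v)-E\psi(a_j\cdot v)\big)\Big|.$$

By symmetrization and contraction [2], its mean is at most $C\rho^{1/4}\sqrt{nQ}=C\rho^{-1/4}Q$. It is a $2\rho^{1/4}\sqrt Q$-Lipschitz function of $A$, so it overwhelmingly satisfies a bound of the same order. Hence $\sum q_j\psi(a_j\cdot v)\ge(1-o(1))Q$ for all unit $v$.

The matrix with rows $\sqrt{q_j}\,a_j$ overwhelmingly has norm at most $\sqrt Q+2\sqrt n\le\sqrt{2Q}$. So for $z$ in the ball, the rows with $|a_j\cdot z|>\rho^{-1/8}$ have total weight at most $8Q\rho^{-3/4}$. They contribute at most $8Q\rho^{-1/4}$ to $\sum q_j\psi(a_j\cdot v)$. On the remaining rows $e^{a_j\cdot z}\ge1-o(1)$, which proves the Hessian bound.

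The radial derivative of $F$ is now positive on a sphere of radius $(1+o(1))\rho^{-1/2}$. This gives the last claim. ∎

Next we bound the multipliers. A plain union bound over a fine grid of $p$ would spoil the constant, so we first group the grid values whose minimizers are close.

**Lemma 4.2.** Fix $\gamma>0$. Let $\mathcal G$ be a fixed set of at most $m^3$ values of $p$, each with $\rho\ge R$, where $R\to\infty$. With probability tending to one, for all $p\in\mathcal G$ and all $T\ge1$,

$$|\lambda|_\infty>T\quad\Longrightarrow\quad\sqrt\rho\,\ln T+\frac T{\sqrt\rho}\le(1+\gamma)\sqrt{2\ln(m\rho)}.\tag{4.1}$$

**Proof:** It suffices to take $\gamma$ small and obtain the factor $1+O(\gamma)$. Fix $i$. Let $z(p)$ and $f(p)$ be the minimizer and minimum over $R^n$ of $F$ with its $i$th term deleted. The deletion changes $Q$ by at most one, so Lemma 4.1 applies.

Divide $\mathcal G$ into $O(\ln m)$ blocks, on each of which $\rho$ varies by a factor at most $1+\gamma$. Every term of $F$ is nonincreasing in $p$. So for $p<p'$ in one block, strong convexity at $p'$ gives

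$$\tfrac13Q\,|z(p)-z(p')|^2\le f(p)-f(p').$$

Since $0\le f\le Q$, sorting by the value of $f$ divides the block into $O(\rho/\gamma^2)$ classes, on each of which $z(p)$ varies by at most $\gamma\rho^{-1/2}$.

These classes are independent of $e_i$. For a fixed vector $v$,

$$P\big(e_i\cdot v>s|v|/\sqrt n\big)\le e^{-s^2/2}.$$

Apply this with $s^2=2(1+\gamma)\ln(m\rho)$ to one representative $z(p)$ of each class. Apply it with $s^2=10\ln m$ to the difference between each $z(p)$ and its representative. The total failure probability, summed over $i$, is $O(m^{-\gamma}\ln m+m^{-1})$. Outside this event, for all $i$ and all $p\in\mathcal G$,

$$y_*:=e_i\cdot z(p)\le(1+O(\gamma))\sqrt{2\ln(m\rho)/Q}\le n^{-1/4}.\tag{4.2}$$

The point $y_*$ minimizes $H_i$. Suppose $\lambda_i>T$, and put $y=(\ln T)/|a_i|\ge0$. The shifted right-hand sides are nonnegative, so (2.1) and convexity give $-H_i'(y)>T|a_i|$. In particular $y<y_*$. By Lemma 2.5(c) and $H_i(0)\le Q$,

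$$T|a_i|<H_i'(y_*)-H_i'(y)\le(1+o(1))\,Q\,(y_*-y).$$

Rearranging and using (4.2) proves (4.1). ∎

The left side of (4.1) is at least $2\sqrt{T\ln T}$, which is how Lambert's function enters. When $\rho$ is small we have no control of the minimizer, and we use Lemma 2.5(a) instead.

**Theorem 4.3.** Take the exponential weight and a Gaussian system with $n\ge(\ln m)^6$ and all $b_j\ge\varepsilon>0$. For each fixed $\gamma>0$, with probability tending to one, every $p$ with

$$p\varepsilon\ge W(\tfrac12\ln m)+\gamma$$

succeeds.

**Proof:** We need only consider the case in which minimizers exist. Put $\omega=W(\frac12\ln m)$ and $T=e^{\omega+\gamma/2}$. Then

$$T\ln T\ge\tfrac12e^{\gamma/2}\ln m,\qquad T\ge c\ln m/\ln\ln m.$$

Take a grid of spacing $m^{-2}$ for $p\varepsilon\in[1,\ln m]$. We claim that with probability tending to one, $|\lambda|_\infty\le T$ at every grid value. There are three cases.

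If $\rho>\ln^2m$, the left side of (4.1) is at least $\ln m$, and the right side is $O(\sqrt{\ln m})$.

If $(\ln m)^{1/4}\le\rho\le\ln^2m$, the left side is at least $e^{\gamma/4}\sqrt{2\ln m}$, while $\ln(m\rho)\sim\ln m$. In both of these cases the claim follows from Lemma 4.2, applied with $\gamma/8$.

Finally let $\rho<(\ln m)^{1/4}$. Write the multipliers of the reduced system as $\lambda^i_j=q_je^{u_j}$, so that $\lambda^i\cdot u=0$. For every $h\in R^m$, convexity gives

$$\sum_jq_je^{h_j}\ge\sum_{j\ne i}\lambda^i_j(1+h_j-u_j)\ge\lambda^i\cdot h.$$

Thus $\lambda^i$ belongs to the fixed compact convex set

$$\mathcal T=\Big\{v:\ v\cdot h\le\sum_jq_je^{h_j}\text{ for all }h\Big\}.$$

This set contains $0$, and $E\max_{v\in\mathcal T}v\cdot h\le\sqrt e\,Q$ for standard normal $h$. Applying (F2) to the reduced system gives $|\lambda^i|\le CQ/\sqrt n$. With probability tending to one, $X_i\le4|\lambda^i|\sqrt{\ln m}$ for all $i$ and all grid values. If $\lambda_i>T$, then (2.1) and convexity give

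$$T<X_i/|a_i|\le C\rho\sqrt{\ln m}\le C(\ln m)^{3/4}.$$

This is false for large $m$, and the claim is proved.

The function $F_*(p)$ is convex and nonincreasing on $p\ge0$, with values in $[0,m]$. For $p<p'$ it follows that $F_*(p)-F_*(p')\le m(p'-p)/p$. Within one grid interval this is at most $1/m$. By Lemma 2.3, each $\sqrt{\lambda_j}$ therefore varies there by at most $m^{-1/2}$. Hence $|\lambda|_\infty\le e^{\omega+\gamma}$ whenever $1\le p\varepsilon\le\ln m$. For $p\varepsilon>\ln m$ we have $|\lambda|_\infty\le m<e^{p\varepsilon}$. ∎

Equal right-hand sides show that Theorem 4.3 cannot be improved. For them we obtain an asymptotic equation for the threshold.

**Theorem 4.4.** Take the exponential weight and a Gaussian system with all $b_j=\varepsilon>0$. Suppose $\rho=m/n\to\infty$ and $\rho\le\ln^2n$. With probability tending to one, there is a number $t$ such that $p$ succeeds exactly when $p\varepsilon\ge t$, and

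$$\sqrt\rho\;t+\frac{e^t}{\sqrt\rho}=(1+o(1))\sqrt{2\ln m}.\tag{4.3}$$

In particular, if $m/n\sim\ln m/(2(\ln\ln m)^2)$, then $t-W(\frac12\ln m)\to0$ in probability.

**Proof:** Here every $q_j=1$, so $\lambda$ does not depend on $p$, and $t=\ln|\lambda|_\infty$. Since $\lambda\cdot Az_*=0$, and $z_*\ne0$ almost surely, we have $0<t\le\ln m$. Letting $T$ increase to $e^t$ in Lemma 4.2 gives the upper bound in (4.3).

The shifted system has $b=0$, so the lemmas of Section 3 apply to it. Lemma 4.1 gives

$$m\ge F_*\ge m-|\nabla F(0)|\,|z_*|\ge m-2n.$$

Hence $|\lambda|\ge F_*/\sqrt m\ge(1-o(1))\sqrt m$. No multiplier exceeds $T=e^t$, so Lemma 3.3 and (3.4) yield

$$(1-o(1))\sqrt{2m\ln m}\le\max_iX_i\le(1+o(1))\big(e^t\sqrt n+mt/\sqrt n\big).$$

This is the lower bound in (4.3).

With $\omega=W(\frac12\ln m)$, the stated ratio is $\rho\sim e^\omega/\omega$. Then (4.3) becomes $t/\omega+e^{t-\omega}=2+o(1)$, which forces $t=\omega+o(1)$. ∎

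The threshold is therefore not monotone in $m/n$. For fixed ratios above $2$ it is about $\frac12\ln\ln m$. It rises to about twice that value at the ratio of Theorem 4.4, and by (4.3) it tends to zero when $m/n$ reaches $\ln^2n$.

## 5. Other weighting functions

Parts (a) and (b) of Lemma 2.5 hold for every weighting function, and they suffice for an upper bound. Define the nonincreasing function

$$\eta(t)=\inf_{\theta>0}\frac{\hat w(\theta-t)}{\theta}.$$

Suppose all $b_j\ge\varepsilon$. Convexity and $\hat w\ge0$ give $\hat w(\theta-pb_j)\ge\lambda_j(\theta-a_j\cdot z_*)$. Summing over $j$ and using $A^T\lambda=0$, we obtain

$$|\lambda|_1\le m\,\eta(p\varepsilon).\tag{5.1}$$

The same bound holds for each $\lambda^i$. Thus $p$ always succeeds when $m\,\eta(p\varepsilon)\le w'(0)$. The next theorem replaces the factor $m$ by $C\sqrt{\ln m}$. To pass from a grid to all $p$ without further assumptions on $w$, its proof compares values of $H_i$ in place of derivatives.

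**Theorem 5.1.** Fix $K$ and a weighting function $w$. There is a constant $C$ with the following property. For a Gaussian system with $m\le Kn$ and all $b_j\ge\varepsilon>0$, with probability tending to one, every $p\ge1/\varepsilon$ satisfying

$$C\sqrt{\ln m}\;\eta(p\varepsilon)\le w'(0)$$

succeeds.

**Proof:** Taking $\theta=t$ shows that $\eta(t)\le\hat w(0)/t$. By (5.1), only values $1\le p\varepsilon\le m\hat w(0)/w'(0)$ need attention. Cover this interval by a grid of spacing $m^{-2}$. By Lemma 2.5(a), (F1) and (5.1), with probability tending to one,

$$X_i/|a_i|\le C_1\sqrt{\ln m}\;\eta(p\varepsilon)\tag{5.2}$$

for all $i$ and all grid values.

Suppose constraint $i$ is violated at $p$, and let $p'\ge p$ be the next grid value. Write $H_i(y;p)$ to show the dependence on $p$, and put $y=1/|a_i|$. Since $pb_i\ge1$, the test (2.1) with $s=0$ gives

$$H_i(0;p)-H_i(y;p)>w'(0).$$

The function $H_i(y;p)$ is nonincreasing in $p$. The function $H_i(0;p)$ is convex on $p\ge0$ with values in $[0,m\hat w(0)]$, so it falls by at most $\hat w(0)/m$ between $p$ and $p'$. For large $m$, convexity in $y$ and (5.2) at $p'$ now give

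$$\tfrac12w'(0)<H_i(0;p')-H_i(y;p')\le C_1\sqrt{\ln m}\;\eta(p'\varepsilon)\le C_1\sqrt{\ln m}\;\eta(p\varepsilon).$$

The theorem follows with $C=2C_1$. ∎

**Corollary 5.2.** Under the assumptions of Theorem 5.1, with probability tending to one, every $p\ge C\sqrt{\ln m}/\varepsilon$ succeeds. If $w(y)=y/(1-y)$ for $y\le0$, the same is true of every $p\ge C(\ln m)^{1/4}/\varepsilon$.

**Proof:** The first statement follows from $\eta(t)\le\hat w(0)/t$. For the second, the choice $\theta=t/2$ gives $\eta(t)\le4/t^2$. ∎

For these systems, Schnabel's comparison of $\ln m$ with $m-1$ becomes a comparison of the upper bounds $\frac12\ln\ln m+O(1)$ and $O((\ln m)^{1/4})$. The exponential weight still has the better bound, but by a far smaller margin.

## 6. Summary and directions for further work

We have found the size of the parameter needed by Schnabel's algorithm with the exponential weight on Gaussian linear systems. Under the proportionality, boundedness and depth assumptions of Theorem 3.4, the threshold is $p\varepsilon=\frac12\ln\ln m+O(1)$. Over all $n\ge(\ln m)^6$ and all right-hand sides at least $\varepsilon$, its largest value is $W(\frac12\ln m)+o(1)$, compared with $W((m-1)/e)$ for arbitrary normals. For other weighting functions we have proved upper bounds only.

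One remaining question is whether $\ln m$ can be replaced by $\ln n$ in Theorem 4.3. That would make the bound independent of the number of constraints. Another is whether the bound of Theorem 5.1 has the right order for weighting functions with power tails.

Finally, Lemma 2.5(a) depends on the independence of orthogonal components of a Gaussian vector. It would be interesting to know whether the same thresholds hold for other distributions of the normals, and for random nonlinear constraints.

## References

[1] P. Abdalla, R. Vershynin and G. Zou, "Feasibility correction in linear programs," arXiv:2609.36192 (2026).

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

[3] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming," *Mathematical Programming* 67 (1994) 169–187.

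[4] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *Proceedings of the National Academy of Sciences* 110 (2013) 14557–14562.

[5] M. P. Friedlander, S. Kubal, Y. Plan and M. S. Scott, "Average-case thresholds for exact regularization of linear programs," arXiv:2510.13083 (2025).

[6] A. Yu. Garnaev and E. D. Gluskin, "On widths of the Euclidean ball," *Soviet Mathematics Doklady* 30 (1984) 200–204.

[7] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $R^n$," *Lecture Notes in Mathematics* 1317 (1988) 84–106.

[8] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics* 28 (2000) 1302–1338.

[9] R. B. Schnabel, "Determining feasibility of a set of nonlinear inequality constraints," Technical Report CU-CS-172-80, University of Colorado (Boulder, 1980).

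[10] P. Sur, Y. Chen and E. J. Candès, "The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square," *Probability Theory and Related Fields* 175 (2019) 487–558.

[11] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018).

[12] J. Weed, "An explicit analysis of the entropic penalty in linear programming," *Conference on Learning Theory* (2018), arXiv:1806.01879.
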